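# On the Complexity of Winner Verification and Candidate Winner for Consistent Multiwinner Rules without Neutrality

Claude

*Autonomous unpublished manuscript*

## Abstract

For the Chamberlin-Courant rule, verifying a winning committee is coNP-complete, and deciding whether a candidate belongs to one is $\Theta_2^P$-complete. We show that hardness of this kind follows from axioms alone, even for rules that treat candidates unequally. The central axiom is consistency: if two electorates have common winners, these are the winners of their union.

Our main result concerns anonymous, consistent approval rules that provide justified representation and follow the D'Hondt method on party lists, with parties of any size. No such rule can be computed in polynomial time unless P = NP. This settles, for anonymous rules and this form of the D'Hondt axiom, a question left open in recent work. We reach the same conclusion without anonymity for consistent approval rules that provide justified representation at the Droop quota and respect dominance between candidates. It also holds for consistent rules on rankings that agree with single-member districts in clear cases. In all three settings, candidate membership is $\Theta_2^P$-hard and verification is coNP-hard, the latter under disjunctive reductions in the first setting.

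## 1 Introduction

In a multiwinner election, voters express preferences over candidates and a rule selects a committee of size $k$. Parliaments, shortlists and sets of recommendations are chosen in this way. A common requirement is that large groups of like-minded voters be represented.

Two kinds of rules meet this requirement. Chamberlin-Courant (CC) [5] and Proportional Approval Voting (PAV) optimize a sum of individual scores. They are *consistent*: when two electorates agree on some committees, exactly these win in the merged electorate. They are also hard to compute. Sequential rules such as Phragmén's [3] run in polynomial time, but are not consistent.

Sonar, Dey and Misra [13] determined how hard CC is. They showed that Winner Verification is coNP-complete and that Candidate Winner is $\Theta_2^P$-complete, for approval ballots and for rankings, and they did the same for the Monroe rule. They closed by asking how heuristics would perform. We ask whether *any* tractable substitute can keep consistency together with the basic guarantees of the optimizing rules. The model for such a result is the impracticality theorem of Bartholdi, Tovey and Trick [2], which derives hardness from the axioms that characterize Kemeny's rule.

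Earlier answers rely on *neutrality*, the equal treatment of candidates. With anonymity, neutrality, continuity and further axioms, consistency characterizes classes of scoring rules [7, 9]. The closest work [6] establishes barriers to finding and verifying winners under consistency and weak forms of proportionality and neutrality.

Neutrality is a real restriction, since a rule violates it as soon as it breaks ties by a fixed order. Dropping it also changes the complexity. The paper [6] gives a polynomial-time consistent rule that provides justified representation (JR), and another that extends the D'Hondt method. It asks whether one such rule can do both. In a different direction, Dong [8] shows that JR together with full Pareto optimality is NP-hard to achieve, with no appeal to consistency. The approval axioms that we combine with consistency are jointly achievable in polynomial time.

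**Our Contribution.** We prove three hardness theorems. None assumes neutrality, continuity, or any relation between different committee sizes. They cover rules that report ties as well as rules that always return one committee.

*Winner Verification.* For all the rules in question, winning committees have no short, efficiently checkable certificates unless NP = coNP.

*Candidate Winner.* For the same rules, membership in a winning committee is $\Theta_2^P$-hard. Each of them is forced to solve an optimization problem on suitable elections.

The terminology in the following statements is defined in Section 2.

**Theorem 1.** *Let $f$ be an anonymous, consistent approval rule that satisfies JR and is D'Hondt proportional. Then Candidate Winner for $f$ is $\Theta_2^P$-hard, and Winner Verification is coNP-hard under disjunctive truth-table reductions. No polynomial-time algorithm finds a winner of $f$ unless P = NP.*

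**Theorem 2.** *Let $f$ be a consistent approval rule that satisfies Droop JR and respects dominance. Then Candidate Winner for $f$ is $\Theta_2^P$-hard and Winner Verification is coNP-hard. No polynomial-time algorithm finds a winner of $f$ unless P = NP.*

**Theorem 3.** *The conclusions of Theorem 2 hold for every consistent rule on rankings that respects districts.*

Theorem 1 answers the question of [6] negatively for anonymous rules, with the D'Hondt axiom imposed on parties of all sizes, as in [9]. Our proof uses parties with one or two candidates. It does not cover the variant of the axiom that applies only when every party has at least $k$ candidates.

Approval CC satisfies the hypotheses of Theorem 2, and $\ell_1$-Borda CC satisfies those of Theorem 3. For these two rules the problems lie in coNP and $\Theta_2^P$, respectively, so the lower bounds are attained.

## 2 Preliminaries

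An election consists of a set $C$ of $m$ candidates, a committee size $k$, and a profile $P$ listing the ballots of $n$ voters. Ballots are either nonempty subsets of $C$ or rankings of $C$. A rule $f$ returns a nonempty set $f(P)$ of committees, that is, of $k$-subsets of $C$. We write $P+Q$ for the union of two profiles with disjoint voter sets and the same $C$ and $k$.

A rule is *anonymous* if it depends only on the multiset of ballots. It is *consistent* if
$$f(P)\cap f(Q)\ne\emptyset\quad\Longrightarrow\quad f(P+Q)=f(P)\cap f(Q).$$

The *distance* between committees $W$ and $W'$ is $|W\setminus W'|$. For $s\in\mathbb R^C$, let $s(W)=\sum_{c\in W}s_c$. We write $\mathbf 1_W$ for the indicator vector of $W$, $\mathbf 1$ for the all-ones vector, and $\mathbf e_c$ for a unit vector.

**Axioms for Approval Ballots.** A voter is *unrepresented* by $W$ if she approves no member of $W$.

**Definition 1 (JR [1], Droop JR [4]).** A rule satisfies *JR* if, for every winner $W$, each candidate is approved by fewer than $n/k$ unrepresented voters. It satisfies *Droop JR* if this number is always at most $n/(k+1)$.

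A *party-list profile* is one in which any two ballots are equal or disjoint and at least $k$ candidates are approved. A ballot $A$ cast by $n_A$ voters is a *party*, with quotients $n_A/1,\dots,n_A/|A|$.

**Definition 2 (D'Hondt).** A rule is *D'Hondt proportional* if, on party-list profiles, every winner distributes its seats among the parties according to some choice of $k$ largest quotients.

The rule remains free to break ties and to decide which members of a party take its seats.

A candidate $a$ *dominates* $b$ if the voters approving $b$ form a proper subset of those approving $a$.

**Definition 3 (Dominance).** A rule *respects dominance* if, whenever $a$ dominates $b$ and a winner $W$ contains $b$ but not $a$, the committee $W-b+a$ also wins.

**An Axiom for Rankings.** Let $\lambda\ge1$. Consider disjoint sets $B_1,\dots,B_k$ of at most three candidates each, and candidates $w_i\in B_i$. A profile is a *$\lambda$-district profile* for $W=\{w_1,\dots,w_k\}$ if its voters can be split into nonempty districts $V_1,\dots,V_k$ and $t\ge0$ *stray* voters so that:

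1. the voters of $V_i$ rank $B_i$ above all other candidates;
2. the district sizes differ by a factor of at most $1+1/\lambda$;
3. within $V_i$, candidate $w_i$ leads every other candidate by more than $\lambda t$ first places, and appears in the top two at least as often as any other candidate.

**Definition 4 (Districts).** A rule *respects districts* if there is a polynomial $\lambda$ such that $W$ is the only winner in every $\lambda(m)$-district profile for $W$.

**Computational Problems.** Winner Verification asks whether a given committee wins. Candidate Winner asks whether a given candidate belongs to some winner. Reductions are polynomial-time many-one unless stated otherwise. A *disjunctive truth-table reduction* produces a list of instances that contains a yes-instance exactly when the input is a yes-instance.

The class $\Theta_2^P$ consists of the problems solvable in polynomial time with nonadaptive NP queries. Deciding whether an odd number of given Boolean formulas are satisfiable is $\Theta_2^P$-complete [14].

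All our reductions pass through the following structure.

**Definition 5 (Slate system).** A *slate system* consists of a set $C_0$, partitions $\Pi_1,\dots,\Pi_p$ of $C_0$, and a set $Y\subseteq C_0$. Each partition has $r\ge2$ parts, called *slates*, of size two or three. Each $y\in Y$ lies in a slate $\{y,\bar y\}$ of $\Pi_1$ with $\bar y\notin Y$.

A set $X\subseteq C_0$ is *feasible* if it meets every slate exactly once. It is *optimal* if it is feasible and $X\cap Y\supseteq X'\cap Y$ for every feasible $X'$. We require that an optimal set exist.

## 3 Winner Determination for D'Hondt Rules

Throughout this section, $f$ satisfies the hypotheses of Theorem 1, and $m\ge k+2$.

**Theorem 4.** *From a slate system one can construct in polynomial time an election on $C_0\cup Z$, where $Z$ consists of $k-r+1$ new candidates, such that $W\cap C_0$ is optimal for every winner $W$ of $f$.*

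We first show that $f$ maximizes some score on the profiles we need. We then show that this score is close enough to the PAV score. Separating winning regions by hyperplanes is Young's method [15]. Deriving hardness from a forced score maximization follows the pattern of Papadimitriou, Schapira and Singer [10] for truthful mechanisms. Here singleton ballots play the role of bids.

**Cells.** Anonymity and consistency imply that replicating a profile does not change its winners. We may therefore give ballots nonnegative rational weights. Identify $s\in\mathbb Q_{\ge0}^C$ with the profile that gives weight $s_c$ to the ballot $\{c\}$.

Fix a profile $P$ of two-element ballots. Call $W$ *attainable* for $P$ if $W\in f(P+s)$ for some $s$. Without continuity, some committees may be unattainable, and this is the main difficulty of the proof. The *cell* $K_W=K_W^P$ of an attainable committee is the closure in $\mathbb R^C$ of
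$$\{s+\mu\mathbf 1:\ W\in f(P+s),\ \mu\in\mathbb Q\}.$$
The cells cover $\mathbb R^C$. By consistency they are convex, and
$$K_W^P+K_W^{P'}\subseteq K_W^{P+P'},\qquad K_W^{\alpha P}=\alpha K_W^P\quad(\alpha\in\mathbb Q_{>0}).\tag{1}$$

**Lemma 1.** *The cells have the following properties.*

1. *A point stays in $K_W$ when we add a multiple of $\mathbf 1$, raise a coordinate in $W$, or lower a coordinate outside $W$. In particular, $K_W$ has nonempty interior.*
2. *Distinct cells $K_W$ and $K_{W'}$ lie in opposite halfspaces $\varphi\ge\gamma$ and $\varphi\le\gamma$, where*
$$\varphi(s)=\sum_{a\in W\setminus W'}\theta_as_a-\sum_{b\in W'\setminus W}\theta_bs_b,\qquad \theta\ge0,\quad \sum_a\theta_a=\sum_b\theta_b>0.$$
*Once such a hyperplane is fixed for each pair, every cell is the intersection of its halfspaces.*
3. *For every $M_0$ there is an $M$ with the following property. If $|S|\le k-1$, $s_c>M$ on $S$, $|s_c|<M_0$ outside $S$, and $s\in K_W$, then $S\subseteq W$.*

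**Proof.** Say that a vector *favors* $W$ if each of its coordinates in $W$ exceeds each coordinate outside $W$. If a profile $x$ of singletons favors $W$, then $f(x)=\{W\}$ by D'Hondt proportionality. Thus $W\in f(P+s)$ implies $f(P+s+x)=\{W\}$. Each move in statement 1 is, up to a multiple of $\mathbf 1$, a limit of such vectors $x$. This proves statement 1.

Suppose the interiors of $K_W$ and $K_{W'}$ meet. Then there are $s,s'$ such that $W\in f(P+s)$, $W'\in f(P+s')$, and $s'-s$ favors $W$. For large $\mu$ and small $\delta>0$, put $x'=\mu\mathbf 1+\delta\mathbf 1_{W'}$ and $x=x'+s'-s$. These vectors are nonnegative and favor $W'$ and $W$, respectively. So $W$ and $W'$ are both the only winner of $P+s+x=P+s'+x'$, a contradiction.

Hence a hyperplane separates the two cells, and statement 1 forces the stated form of $\varphi$. An interior point of the intersection of the halfspaces of $W$ lies in no other cell, so it lies in $K_W$. Taking closures proves statement 2.

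For statement 3, take $M_0$ to be an integer and $M\ge|P|+2mM_0$, where $|P|$ is the total weight of $P$. Consider a rational $s$ in the given open set. Lower its coordinates in $S$ to $M$ and add $M_0\mathbf 1$. Together with $P$, the resulting profile has weight at most $k(M+M_0)$. By JR, its winners contain $S$, and by statement 1, $s$ lies in their cells. The open set is therefore covered by the cells of supersets of $S$. By statement 2, no other cell meets it. ∎

Call attainable committees $W,W'$ *aligned* if
$$s(W)-s(W')\ \ge\ s'(W)-s'(W')\qquad\text{for all }s\in K_W,\ s'\in K_{W'}.$$
By Lemma 1, committees at distance one are aligned. We will prove that all pairs are aligned, beginning with distance two.

**Lemma 2.** *Let $W,W'$ be attainable committees at distance two, and let $U=W\cup W'$. Suppose there is a $z\in U$ such that $U\setminus\{z,y\}$ is attainable for every $y\in(W\triangle W')\setminus\{z\}$. Then $W$ and $W'$ are aligned.*

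**Proof.** Let $E=(W\triangle W')\cup\{z\}$, a set of size four or five. Call a pair $e\subset E$ *live* if $U\setminus e$ is attainable. The pairs containing $z$ are live, as are $W\setminus W'$ and $W'\setminus W$. Hence any three elements of $E$ contain a live pair.

For a live pair $e$, let
$$L_e=\{-s|_E:\ s\in K_{U\setminus e}\}\subseteq\mathbb R^E.$$
These are full-dimensional polyhedra. Their interiors are disjoint, because the separating hyperplanes involve only coordinates in $E$.

*The sets $L_e$ cover $\mathbb R^E$.* Given $x$, extend $-x$ by $-M_1$ outside $U$ and by $M_2$ on $U\setminus E$, choosing first $M_1$ and then $M_2$ large. Let this point lie in $K_V$. By Lemma 1(3), $V\supseteq U\setminus E$. If $V\not\subseteq U$, then $E\setminus V$ has at least three elements and so contains a live pair $e$. Now $V\setminus(U\setminus e)$ lies outside $U$, while $(U\setminus e)\setminus V$ lies in $E$. For large $M_1$, this contradicts Lemma 1(2). So $V=U\setminus e$ for some live pair $e$.

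*A potential on live pairs.* For intersecting live pairs $e,e'$, Lemma 1(2) gives constants $\gamma(e,e')=-\gamma(e',e)$ such that $x(e)-x(e')\ge\gamma(e,e')$ on $L_e$. We claim that these constants sum to zero around any three pairwise intersecting live pairs $e_1,e_2,e_3$.

Otherwise, orient the cycle so that the sum is positive. We can then choose $x$ with $x(e_i)-x(e_{i+1})<\gamma(e_i,e_{i+1})$ for all three $i$. Add a large multiple of $\mathbf 1_{e_1}+\mathbf 1_{e_2}+\mathbf 1_{e_3}$. The three differences do not change, so the point lies in no $L_{e_i}$. Any other live pair that meets some $e_i$ gains strictly less than $e_i$ does. Any live pair disjoint from all three gains nothing, while both coordinates of $e_1$ grow. In either case Lemma 1(2) excludes that pair. The point is uncovered, a contradiction.

It follows that $\gamma(e,e')=\kappa(e')-\kappa(e)$ for some function $\kappa$. Indeed, define $\kappa$ first on the pairs containing $z$. Extend it to a live pair $\{y,y'\}$ through $\{z,y\}$, or equivalently through $\{z,y'\}$. Two live pairs that avoid $z$ and share $y$ form a triangle with $\{z,y\}$, so the identity holds for them too. Put $v_x(e)=x(e)+\kappa(e)$.

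*Global comparison.* We claim that
$$x\in L_e\ \Longrightarrow\ v_x(e)\ge v_x(e')\qquad\text{for all live }e,e'.\tag{2}$$
This implies the lemma, and we know it for intersecting pairs. We treat $|E|=4$ first. When $|E|=5$, that case gives (2) for disjoint $e,e'$ with $z\in e\cup e'$. In either case, each live pair has at most one partner for which (2) remains to be proved.

Let $e,e'$ be such partners, and suppose that $v_x(e')>v_x(e)$ at some $x\in L_e$. We may take $x$ interior. All other live pairs have value at most $v_x(e)$ there. Let $\{y,y'\}$ be one of $e,e'$ that avoids $z$, and move along the line $x+\tau(\mathbf e_y-\mathbf e_{y'})$. The values of $e$ and $e'$ are constant on this line. The value of $\{z,y\}$ grows without bound in one direction, and that of $\{z,y'\}$ in the other.

On each side of $x$, there is thus a point where the largest value of the other live pairs lies strictly between the values of $e$ and $e'$. The known cases of (2) exclude every pair except $e'$ at these two points. Both points lie in $L_{e'}$, so $x\in L_{e'}$ by convexity. This is impossible for an interior point of $L_e$. ∎

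**A Single Ballot.** Let $P=\alpha A$, where $|A|=2$. Let $s^\beta$ equal $0$ on $A$ and $\beta$ elsewhere. D'Hondt proportionality gives the following facts, the first two after a small perturbation of $s^\beta$ outside $A$.

- **(D0)** Every $W$ disjoint from $A$ is attainable, and $s^\alpha\in K_W$.
- **(D2)** Every $W$ containing $A$ is attainable, and $s^{\alpha/2}\in K_W$.
- **(D1)** If $\alpha/2<\beta<\alpha$, every winner of $\alpha A+s^\beta$ meets $A$ exactly once.

These facts allow the rule to prefer one member of $A$ to the other by any margin. The next lemma uses JR to limit this bias.

**Lemma 3.** *Let $A=\{a,b\}$, and let $J$ be a set of $k+1$ candidates with $J\cap A=\{a\}$. Let $T\subseteq J-a$ have size $t\ge7$. Then for some $j\in T$, the committee $J-j$ wins in a profile $(t-2)A+s$ with $s_a=2$ and $s_j=t-1$.*

**Proof.** Put $W_0=J-a$. Let $s$ equal $2$ on $a$, $t-1$ on $T$, $t$ on $W_0\setminus T$, and $0$ elsewhere. The profile $(t-2)A+s$ has total weight $kt$. Let $W$ be a winner. By JR, $W$ contains $W_0\setminus T$ and meets $A$. All cells below are taken for $(t-2)A$.

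First, $a\in W$. Otherwise, the vector $s^\circ$ obtained by lowering $s_a$ to zero lies in $K_W$. But $W_0$ wins at $s^\circ-\frac12\mathbf 1_{W_0}$ by D'Hondt proportionality. So $s^\circ$ is interior to $K_{W_0}$, although $W\ne W_0$.

Second, $b\notin W$. Otherwise, pick $j\in T\setminus W$. Consider the party-list profile with weight $t-2$ on $A$ and weight $t/2$ on each singleton from $(W\setminus A)+j$. Its winners have the form $W-x+j$ with $x\in A$. Alignment at distance one gives
$$3-t\ \ge\ s_x-s_j\ \ge\ -t/2,$$
which contradicts $t\ge7$.

Third, $W\subseteq J$. Otherwise, $W$ contains some $c\notin J\cup A$ and omits two candidates $j,j'\in T$. Let $W_1=W-a-c+j+j'$. Every committee in $(W\cup W_1)-a$ is disjoint from $A$, and hence attainable. By Lemma 2 with $z=a$, the committees $W$ and $W_1$ are aligned. Comparing $s\in K_W$ with $s^{t-2}\in K_{W_1}$ gives $4-2t\ge2-t$, again a contradiction.

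Thus $W=J-j$ for some $j\in T$. ∎

We use the following theorem of Saks and Yu [11]. Let $\mathcal A$ be finite, let $\mathcal D\subseteq\mathbb R^{\mathcal A}$ be convex, and let $g:\mathcal D\to\mathcal A$ be onto. Suppose that
$$x_{g(x)}-x_{g(y)}\ge y_{g(x)}-y_{g(y)}\qquad\text{for all }x,y\in\mathcal D.$$
Then there is a $\pi\in\mathbb R^{\mathcal A}$ such that $g(x)$ always maximizes $x_a+\pi_a$ over $a\in\mathcal A$.

**Lemma 4.** *Let $P$ have $\ell$ distinct ballots, all of size two, and let $k\ge32\ell+3$. There is a function $\pi_P$, finite on attainable committees and $-\infty$ on the others, such that for every attainable $W$,*
$$K_W^P=\{s:\ W\text{ maximizes }\pi_P(\cdot)+s(\cdot)\}.$$

**Proof.** We show that all attainable pairs are aligned.

*Distance two.* Fix a ballot $A$ of $P$ and a $(k+1)$-set $J$. By (D0), (D2) and Lemma 3 with $t=7$, there are at most eight $z\in J$ for which $J-z$ is unattainable for $A$: six outside $A$ and two inside. By (1), a committee attainable for each ballot of $P$ is attainable for $P$.

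For $W,W'$ at distance two, apply this to the four sets $J=(W\cup W')-y$ with $y\in W\triangle W'$. Since $|W\cap W'|=k-2>32\ell$, some $z\in W\cap W'$ satisfies the hypothesis of Lemma 2.

*Neighboring cells.* Call $W,W'$ *neighbors* if $F=K_W\cap K_{W'}$ has dimension $m-1$. We show that neighbors are aligned, by induction on their distance $d$. Let $d\ge3$ and $I=W\cap W'$, and take $\varphi,\theta$ from Lemma 1(2). Choose $b\in W'\setminus W$ with $\theta_b>0$, and any $a\in W\setminus W'$. The direction
$$v=\theta_b\mathbf e_a+\theta_a\mathbf e_b$$
satisfies $\varphi(v)=0$.

Take a point in a bounded, relatively open part of $F$, and raise its coordinates in $I$ by $M'$. It stays in $F$. Now move it in direction $v$. Apply Lemma 1(3) with $S=I+a+b$, or with $S=I+a$ if $\theta_a=0$. This is allowed because $d\ge3$. Since $a\notin W'$, the point leaves $F$ within a time bounded independently of $M'$, for all large $M'$. Let $s^*$ be its last position in $F$. A second application of Lemma 1(3), with $S=I$, shows that for large $M'$ every committee whose cell contains $s^*$ contains $I$.

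Choose the starting point generically, so that the line avoids every intersection of separating hyperplanes of codimension at least three. The functionals of the hyperplanes through $s^*$ then span a space $\mathcal L$ of dimension at most two. This space contains $\varphi$. Because the line leaves $F$, it also contains a functional that is nonzero on $v$. As $\varphi(\mathbf e_b)\ne0$, the space $\mathcal L$ has dimension two and restricts injectively to the plane spanned by $\mathbf e_a$ and $\mathbf e_b$.

Near $s^*$, the cells are therefore described by convex cones in this plane. The cones cover the plane and have disjoint interiors, and two of them share a ray only if their committees are neighbors. By Lemma 1(1), each cone contains the quadrant determined by whether its committee contains $a$ and $b$.

The cone of $W$ contains $\mathbf e_a,-\mathbf e_b,-v$, and the cone of $W'$ contains $-\mathbf e_a,\mathbf e_b,-v$. Together they cover everything outside the positive quadrant. They cannot cover the whole plane, for then they would be the two halfplanes of $\varphi$ and both would contain $v$. Hence there is a third cone, and it is exactly the positive quadrant.

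Its committee $V$ contains $I+a+b$. It is a neighbor of both $W$ and $W'$, at distance less than $d$ from each. By induction, $\mathbf 1_W-\mathbf 1_V$ and $\mathbf 1_V-\mathbf 1_{W'}$ lie in $\mathcal L$. Their coordinates $a$ and $b$ show that they are independent and that
$$\varphi=\theta_b(\mathbf 1_W-\mathbf 1_V)+\theta_a(\mathbf 1_V-\mathbf 1_{W'}).\tag{3}$$
Pick $a'\in W\setminus V$. Then $a'\in W\setminus W'$, and (3) gives $\theta_{a'}=\theta_b$. Repeating the argument with $a'$ in place of $a$ turns (3) into $\varphi=\theta_b(\mathbf 1_W-\mathbf 1_{W'})$. So $W$ and $W'$ are aligned.

*All pairs.* Take generic interior points $s\in K_W$ and $s'\in K_{W'}$. The segment from $s$ to $s'$ passes through a sequence of neighboring cells, and the value of $s'-s$ on the current committee increases at each crossing. Hence $(s'-s)(W')\ge(s'-s)(W)$. Alignment follows by taking limits.

Finally, let $\mathcal A$ be the set of attainable committees and let $\mathcal D=\{(s(W))_{W\in\mathcal A}:s\in\mathbb R^C\}$. For each point of $\mathcal D$, choose a representative $s$ and let $g$ return a committee whose cell contains $s$. Alignment gives the hypothesis of Saks and Yu. It also forces $g$ to return $W$ on the image of the interior of $K_W$. Their theorem yields $\pi_P$ such that $W$ is a maximizer throughout $K_W$. The reverse inclusion holds because the cells cover the space and the regions of maximizers have disjoint interiors. ∎

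For a two-element ballot $A$, let $h_A(W)$ be the PAV score: $0$, $1$ or $3/2$ according as $|W\cap A|$ is $0$, $1$ or $2$.

**Lemma 5.** *Let $k\ge35$. After adding a constant to $\pi_A$, the following hold.*

1. *$\pi_A(W)\le h_A(W)$ for all $W$, with equality if $|W\cap A|\ne1$.*
2. *For every $(k+1)$-set $J$ and every integer $t\ge7$, all but at most $t-1$ candidates $j\in J\setminus A$ satisfy $\pi_A(J-j)\ge h_A(J-j)-1/(t-2)$.*

**Proof.** By (D0), all committees disjoint from $A$ are maximizers at $s^1$. Normalize their common value to zero. Comparison at $s^1$ gives $\pi_A(W)\le|W\cap A|$. By (D1) with $\beta\to1$, the largest value of a committee meeting $A$ once is $1$. For $W\supseteq A$, (D1) with $\beta\to1/2$ gives $\pi_A(W)\le3/2$, and (D2) gives the reverse inequality.

For statement 2, only the case $J\cap A=\{a\}$ remains. Among any $t$ candidates of $J-a$, Lemma 3 supplies a candidate $j$. Comparing the winner $J-j$ with $J-a$ gives $(t-2)\pi_A(J-j)+2\ge t-1$, which is the required bound. ∎

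**Proof of Theorem 4.** Form a graph on $C_0$ by joining two candidates whenever they share a slate. Let it have $n_0$ vertices and $\ell$ edges, and let $e(X)$ count the edges inside $X$. Set
$$\omega=2(|Y|+3),\qquad t=2n_0\omega\ell+35,\qquad k=n_0+\ell t,\qquad \Lambda=\omega n_0.$$
Let $P$ contain $\omega$ copies of each edge. For $c\in C_0$, let $b_c=|Y|+2$ if $c\in Y$, and $b_c=|Y|+1$ otherwise. Our election is $P+s$, where
$$s_c=\Lambda-\omega\deg(c)+b_c\quad(c\in C_0),\qquad s_z=\Lambda\quad(z\in Z).$$

Write $h=\omega\sum_Ah_A$, summing over the edges. For a committee $W$ with $W\c\mkern-2mu{}\cap C_0=X$,
$$h(W)+s(W)=k\Lambda+b(X)-(|Y|+3)\,e(X).\tag{4}$$
The sets $X\subseteq C_0$ that maximize the right side are exactly the optimal sets. Indeed, deleting an endpoint of an edge inside $X$ increases the value. Independent sets have size at most $r$, and those of size $r$ are the feasible sets. The weights $b_c$ favor size first and membership in $Y$ second.

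It remains to compare $h$ with $\pi_P$. Put
$$g=\pi_P-h,\qquad \delta(W)=\omega\sum_A\big(h_A(W)-\pi_A(W)\big).$$
We claim that whenever $\delta(W)$ is finite and $V$ is at distance one from $W$,
$$g(V)\le g(W)+\delta(W).\tag{5}$$
For each edge $A$, choose a vector $s_A$ that is very large on $W\cap V$, very small outside $W\cup V$, and satisfies
$$s_A(V)-s_A(W)=\pi_A(W)-h_A(V).$$
Since $\pi_A(V)\le h_A(V)$, Lemma 4 gives $s_A\in K_W^A$. By (1), $\omega\sum_As_A\in K_W^P$. Comparing $W$ with $V$ at this point gives (5).

Committees containing $C_0$ have $\delta=0$ and are connected by single swaps. By (5), $g$ is constant on them, and we normalize this constant to zero.

Let $\varepsilon=\omega\ell/(t-2)$, and call $W$ *accurate* if $\delta(W)\le\varepsilon$. Every $(k+1)$-set $J$ contains more than $\ell t$ members of $Z$. By Lemma 5, $J-z$ is accurate for some $z\in J\cap Z$.

Starting from any committee, we can thus insert the missing members of $C_0$ one at a time, each time removing a member of $Z$ so that the result is accurate. This takes at most $n_0$ steps. Applying (5) along the path gives $g(W)\le n_0\varepsilon$ for every $W$. Applying it in the other direction gives $g(W)\ge-n_0\varepsilon$ for every accurate $W$.

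Let $X^*$ be optimal. Since $X^*\cup Z$ has $k+1$ elements, some committee $W^*=(X^*\cup Z)-z$ with $z\in Z$ is accurate. A winner $W$ of $P+s$ maximizes $\pi_P+s$, so
$$h(W)+s(W)\ \ge\ h(W^*)+s(W^*)-2n_0\varepsilon.$$
The values in (4) are integers, and $2n_0\varepsilon<1$. Hence $W\cap C_0$ is optimal. ∎

## 4 Winner Determination without Anonymity

In this section $C=C_0$ and $k=r$. We use a direct argument. Given a winner $W$ that is not optimal, we add electorates that elect only $W$. We then regroup all voters into electorates that elect only an optimal committee $W^*$. By consistency, the combined electorate would have both $W$ and $W^*$ as its only winner. Regrouping changes neither names nor ballots, so anonymity is not needed.

**Theorem 5.** *Let $f$ satisfy the hypotheses of Theorem 2. From a slate system one can construct in polynomial time an election all of whose winners are optimal.*

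Let $S_X$ be the profile with one ballot $\{c\}$ for each $c\in X$. We regard a family of sets as a profile with one ballot per set.

Let $\Pi$ consist of $k$ disjoint sets, each meeting the committee $W$ once. A profile $L\Pi+E$ is *anchored at $W$* if:

- $E$ has fewer than $L$ voters and contains $2S_W$; and
- every ballot of $E$ is a set of $\Pi$, or a singleton $\{c\}$ with $c\in W$ or $c\notin\bigcup\Pi$.

**Lemma 6.** *In a profile anchored at $W$, the only winner of $f$ is $W$.*

**Proof.** Set aside one copy of $S_W$. By Droop JR, its only winner is $W$. The remaining profile has fewer than $(k+1)L$ voters. By Droop JR, each of its winners meets every set of $\Pi$, and hence meets it once. In each set, the member of $W$ dominates the other candidates. Repeated use of dominance shows that $W$ wins in the remaining profile. Consistency completes the proof. ∎

**Proof of Theorem 5.** Set
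$$a=(2p+4k+7)k,\qquad T=k(a+2k+1),\qquad N=k^2(a+T+2k+1)+2k+1.$$
The election is
$$P=N(\Pi_1+\dots+\Pi_p)+T\,S_Y.$$
Suppose that a winner $W$ is not optimal, and let $W^*$ be optimal. There are two cases.

- **Case 1.** $W$ is not feasible. Then it misses some slate $B$. Let $u$ be the member of $B\cap W^*$.
- **Case 2.** $W$ is feasible. Then $W\cap Y\subsetneq W^*\cap Y$. Choose $u\in(W^*\cap Y)\setminus W$ and put $B=\{u\}$.

Let $D=W\setminus W^*$ and $d=|D|$. For $w\in D$, let $M_w$ consist of the singletons from $W\cap W^*$ and a perfect matching between $W^*\setminus W$ and $D$ that contains $\{u,w\}$. Both $W$ and $W^*$ meet each set of $M_w$ once.

Obtain $M_w'$ from $M_w$ by replacing $\{u,w\}$ with $B$. Its sets are disjoint, each meets $W^*$ once, and none contains $w$.

Let $L=a+T+2k+1$ in Case 1 and $L=a+2k+1$ in Case 2. Let $L'$ be sufficiently large. We add the following blocks of new voters:
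$$(a-2d)S_W+2(p+2d)S_{W^*},\qquad\qquad (L+L')M_w+2S_W\quad(w\in D).$$
All are anchored at $W$. For the first, use the singletons of $W$ as $\Pi$, and note that $a-2d-2>(2p+4d+2)k$. So $W$ is the only winner of the enlarged profile.

We now regroup its voters into $p+2d$ blocks. Each receives two copies of $S_{W^*}$. The remaining voters are distributed as follows.

- **Type 1, one for each $w\in D$.** Take $LM_w'$, drawing the copies of $B$ from $P$, together with all copies of $\{w\}$. There are at most $a+T$ of the latter in Case 1, and exactly $a$ in Case 2. In Case 2, enough copies of $B$ exist because $dL\le T$.
- **Type 2, one for each $j\le p$.** Take what remains of $N\Pi_j$. At most $dL$ copies of one slate have been removed, and $(k-1)dL+2k<N-dL$.
- **Type 3, one for each $w\in D$.** Take $L'M_w$ and the $L$ remaining copies of $\{u,w\}$. One of these blocks also takes all unused singletons. None of them is from $D$, so each names a candidate in $W^*$ or outside $\bigcup M_w$.

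Every block is anchored at $W^*$. So $W^*$ is the only winner of the enlarged profile, a contradiction. ∎

We now turn to rankings. A voter can no longer be indifferent among the members of a slate, so we use balanced groups of voters instead.

**Theorem 6.** *Let $f$ satisfy the hypotheses of Theorem 3. From a slate system one can construct in polynomial time an election all of whose winners are optimal.*

**Proof.** Let $\lambda=\lambda(m)$, which we may take to be a positive integer. For a set $B$ of at most three candidates, let $\langle B\rangle$ consist of six rankings that place $B$ on top, with each order of $B$ occurring equally often. Put $\langle\Pi\rangle=\sum_{B\in\Pi}\langle B\rangle$. Unspecified parts of rankings are arbitrary.

A *nudge* for $(\Pi,W)$ consists of one ranking for each set of $\Pi$, with that set on top and its member of $W$ first. For $y\in Y$, let $\beta_y$ be a ranking $y\succ\bar y\succ\cdots$.

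Define
$$t_2=(p+3k)k,\quad T=6k\lambda(\lambda t_2+1),\quad t_1=t_2+kT,\quad N=(\lambda+1)\big(k\lambda(\lambda t_1+1)+T\big).$$
The election is
$$P=N\sum_{j=1}^p\langle\Pi_j\rangle+T\sum_{y\in Y}\beta_y.$$

Suppose that a winner $W$ is not optimal. Define $W^*$, the two cases, and $B,u,D,d,M_w$ as in the preceding proof. In Case $i$, put $a=\lambda t_i+1$ and $L=\lambda a$. Let $L'$ be sufficiently large.

Fix $v\in W^*-u$, and let $A_w$ be the set of $M_w$ containing $v$. Within $\langle M_w\rangle$, the rankings of $\langle A_w\rangle$ place $w$ immediately after $A_w$. Obtain $M_w'$ from $M_w$ by replacing $\{u,w\}$ with $B$, and $A_w$ with $A_w+w$.

For $w\in D$, let $\rho_w$ rank $w$ first, $v$ second, and the rest of $A_w$ next. For $w\in W\cap W^*$, let $\rho_w$ rank $w$ first. The *counter-votes* consist of $T$ rankings $\bar y\succ y\succ\cdots$ for each $y\in Y\setminus W^*$.

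We add the following blocks of new voters.

- For each $w\in D$, add $(L+L')\langle M_w\rangle$ and a nudge for $(M_w,W)$. In Case 2, put the counter-votes into one of these blocks. They fit into its districts, because in this case $y\notin W^*$ implies $\bar y\in W\cap W^*$, so that $\{\bar y\}\in M_w$.
- Add one block with $a$ copies of $\rho_w$ for each $w\in W$, forming districts for the singletons of $W$. Its stray voters are one nudge for each $(\Pi_j,W^*)$, one for each $(M_w',W^*)$, and two for each $(M_w,W^*)$. In Case 1, the counter-votes are also strays. In Case $i$ there are at most $t_i$ strays.

All these blocks are $\lambda$-district profiles for $W$. We regroup the enlarged electorate into blocks without strays.

- **Type 1, one for each $w\in D$.** Take $L\langle M_w\rangle$ without its copies of $\langle\{u,w\}\rangle$. From $P$, take $L\langle B\rangle$ in Case 1, or $6L$ copies of $\beta_u$ in Case 2. Add the $a$ copies of $\rho_w$ and the nudge for $(M_w',W^*)$. The district sizes lie between $6L+1$ and $6L+1+a$. In the district of $A_w+w$, candidate $v$ has strictly the most first places and is always in the top two. In Case 2, enough copies of $\beta_u$ exist because $6dL\le T$.
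- **Type 2, one for each $j\le p$.** Take what remains of $N\langle\Pi_j\rangle$ and its nudge. The block for $\Pi_1$ also takes the remaining rankings $\beta_y$ and the counter-votes. The former help the member of $W^*$ when $y\in W^*$, and are cancelled by the latter otherwise. The district sizes lie between $6(N-kL)$ and $6N+2T+1$. By the choice of $N$, their ratio is at most $1+1/\lambda$.
- **Type 3, one for each $w\in D$.** Take $L'\langle M_w\rangle$, the remaining $L\langle\{u,w\}\rangle$, the nudge for $(M_w,W)$, and the two nudges for $(M_w,W^*)$. One of these blocks also takes all copies of $\rho_c$ for $c\in W\cap W^*$.

In each district that would otherwise be balanced, the nudges give the member of $W^*$ a strict lead in first places and no deficit in top-two places. Hence every block is a $\lambda$-district profile for $W^*$. This contradicts consistency. ∎

The next proposition relates these axioms to familiar rules.

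**Proposition 1.**

1. *Approval CC satisfies the hypotheses of Theorem 2, and any two of those hypotheses can be met in polynomial time.*
2. *The $\ell_1$-Borda CC rule satisfies the hypotheses of Theorem 3.*

**Proof.** Both rules optimize a sum over voters and are therefore consistent.

Approval CC maximizes the number of represented voters, so it respects dominance. Suppose more than $n/(k+1)$ unrepresented voters approve $c$. Then some committee member is the sole representative of fewer than $n/(k+1)$ voters, and replacing it with $c$ improves the score. This proves Droop JR.

Electing the $k$ most approved candidates is consistent and respects dominance.

A polynomial-time consistent rule for ordinary JR is given in [6]. For Droop JR, scan the candidates in a fixed order until $k$ are accepted. Accept a candidate if more than $n/(k+1)$ currently unrepresented voters approve it, or if all remaining candidates are needed to fill the seats. A rejected candidate cannot witness a violation. If some candidate is never scanned, then all $k$ members passed the threshold, and fewer than $n/(k+1)$ voters are unrepresented. The outcome determines every decision of the scan, and each test is a homogeneous linear inequality in the ballot counts. So the rule is consistent.

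Starting from this outcome, repeatedly replace a member by a non-member that dominates it. This preserves Droop JR and increases the total approval count. It gives a polynomial-time rule that satisfies Droop JR and respects dominance.

Under $\ell_1$-Borda CC, a voter's cost is the position of her favorite member minus one. Take $\lambda=12m$, and let $\nu$ be the smallest district size, so that $\nu>12mt$. The strays affect any comparison by at most $mt$.

Choosing a different single member of $B_i$ instead of $w_i$ increases the cost in $V_i$ by more than $\lambda t$. Choosing no member increases it by at least $|V_i|$.

A second member saves at most $\frac56|V_i|$. To see this for $|B_i|=3$, let $x$ be the share of first places of $w_i$. Its share of top-two places is at least $2/3$, so its average cost is at most $4/3-x$. Any two members have average cost at least $\max(0,1-2x)$, and the difference is at most $5/6$. For $|B_i|=2$ the saving is at most $|V_i|/2$, and three members save at most $|V_i|$ in total.

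A committee has at most as many additional members in some sets $B_i$ as it has sets without a member. If it misses any, it loses at least $\nu\big(1-\frac56(1+1/\lambda)\big)\ge\nu/12>mt$ in the districts. Hence $\{w_1,\dots,w_k\}$ is the only winner. ∎

## 5 Winner Verification Problems

We now encode computations in slate systems. An *exact clause* is a list of three literals, exactly one of which must be true.

Given a collection of exact clauses, let $\Pi_1$ have a slate $\{x,\bar x\}$ for each variable and a slate of three new elements for each clause, one per literal occurrence. For each occurrence $o$ of a literal $l$, add the partition obtained from $\Pi_1$ by exchanging $o$ and $l$. A set meeting each slate of $\Pi_1$ once does the same for the new partition exactly when it contains both or neither of $o$ and $l$. Feasible sets therefore correspond bijectively to satisfying assignments.

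Exact clauses express Boolean circuits. Negation is available through literals. The gate $g=x\wedge y$ is expressed by
$$(g,\bar x,q_1),\qquad(g,\bar y,q_2),\qquad(q_1,q_2,q_3),$$
where the new variables $q_1,q_2,q_3$ are uniquely determined by $x$ and $y$. The clause $(\bar g,\bar g,g)$ forces $g$ to be true.

**Proof of Theorems 1–3 for Winner Verification.** Let $\psi$ be a Boolean formula. By conjoining a new variable, we may assume that the all-false assignment does not satisfy it. Encode a circuit that computes $y=\psi(x)$, and require that either $y$ is true or $x$ is all-false. Put $Y=\{y\}$, and let $X_0$ be the feasible set for the all-false assignment.

If $\psi$ is unsatisfiable, then $X_0$ is the only feasible set, and so the only optimal set. If $\psi$ is satisfiable, the optimal sets are the feasible sets containing $y$, and $X_0$ is not among them.

In the elections of Theorems 5 and 6, $X_0$ thus wins exactly when $\psi$ is unsatisfiable. In the election of Theorem 4, one of the committees $(X_0\cup Z)-z$, $z\in Z$, wins exactly when $\psi$ is unsatisfiable. This is the disjunctive reduction.

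In all three elections, any single winner reveals whether $\psi$ is satisfiable. Finding a winner in polynomial time would therefore imply P = NP. ∎

NP is closed under disjunctive truth-table reductions. So in none of the three settings is Winner Verification in NP, unless NP = coNP.

## 6 Candidate Winner Problems

**Proof of Theorems 1–3 for Candidate Winner.** Let $\psi_1,\dots,\psi_q$ be formulas on disjoint sets of variables. Encode a circuit that computes their values in distinct variables $y_1,\dots,y_q$, together with their parity $c$. Put $Y=\{y_1,\dots,y_q\}$.

All satisfiable formulas can be satisfied simultaneously. Optimal sets therefore exist, and they contain $y_i$ exactly when $\psi_i$ is satisfiable.

If the number of satisfiable formulas is odd, every optimal set contains $c$. If it is even, none does. By Theorems 4, 5 and 6, the same holds for the winners of the respective elections. Hence Candidate Winner is $\Theta_2^P$-hard. ∎

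## 7 Concluding Remarks

The hardness that Sonar, Dey and Misra found for CC is shared by three broad classes of consistent rules, however those rules discriminate among candidates. Theorem 1 needs all three of its main axioms. Sequential Phragmén with a fixed tie-breaking order is anonymous, satisfies JR and is D'Hondt proportional [3], and the two rules of [6] supply the other combinations.

Our results also limit heuristics. The proof of Theorem 5 uses only consistency and the conclusion of Lemma 6. In a profile anchored at $W$, every other committee can improve its approval CC score by a single swap. A committee that misses a set of $\Pi$ has a member whose removal loses fewer than $L$ voters. Any other committee gains by exchanging a candidate for the member of $W$ in the same set. Consequently, a consistent rule that promises only *swap-optimal* CC committees already has all the hardness properties of Theorem 2.

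Several questions remain. We do not know whether anonymity can be removed from Theorem 1, or whether that theorem holds when the D'Hondt axiom is restricted to parties with at least $k$ candidates. We also do not know whether ordinary JR suffices in Theorem 2. Finally, [6] asks whether a polynomial-time consistent rule can satisfy proportional JR [12] or extended JR [1]. This remains open, but unless P = NP, an anonymous rule of that kind cannot be D'Hondt proportional.
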